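\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\fF}{\mathfrak F}
\newcommand{\cN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sliding Hopf bifurcation with arbitrary resonances:\\ a sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hopf bifurcation from an equilibrium with invertible linearization $A(\alpha)$ whose eigenvalues may slide along the imaginary axis through arbitrary resonances. Let the vector field and its derivative in the phase variable be continuous, and let the equilibrium be hyperbolic, with different unstable dimensions, at the ends of the parameter interval. We prove that a branch of periodic solutions with bounded periods bifurcates whenever $A\in C^{m-1,1}$, where $m$ bounds the multiplicities of the purely imaginary eigenvalues. For such families, in particular for smooth ones, this removes the non-resonance condition from the theorem of Hooton, Balanov, Krawcewicz and Rachinskii. The threshold is sharp: for every $m$ there is a counterexample in $\R^{6m}$ with $A\in C^{m-1,\theta}$ for all $\theta<1$. For $m=1,2$, the counterexample has no non-zero periodic solution at all.
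\end{abstract}

\section{Introduction}

{\bf Subject and goal.}
Consider a family of systems
\begin{equation}\label{eq:sys}
\dot x=f(\alpha,x),\qquad \alpha\in I=[\alpha_-,\alpha_+],\quad x\in\R^d,
\end{equation}
with the equilibrium $x=0$ and invertible linearization $A(\alpha)=D_xf(\alpha,0)$. Suppose that $A(\alpha_-)$ and $A(\alpha_+)$ are hyperbolic and have different numbers of unstable eigenvalues. Must periodic solutions bifurcate from the equilibrium?

The answer is positive if purely imaginary eigenvalues occur only at isolated values of $\alpha$. This goes back to Alexander and Yorke \cite{AY}, Chow, Mallet-Paret and Yorke \cite{CMY}, and Ize \cite{Ize}; see also \cite{BKS,IV}. Isolated centers are likewise assumed in Fiedler's global theory (\cite{F85}, \cite[Section 3]{F19}), and a local result which does not need them is due to Kozyakin and Krasnosel'skii \cite{KK}. Motivated by systems with uncertain coefficients, Hooton, Balanov, Krawcewicz and Rachinskii \cite{HBKR} allowed the eigenvalues to \emph{slide} along the imaginary axis. Their main theorem needs a non-resonance condition, called (P5). It requires the relevant points $(\alpha,\beta)$, where $i\beta$ is an eigenvalue of $A(\alpha)$, to be enclosed in discs on whose boundaries \emph{no} multiple $il\beta$ is an eigenvalue. The same condition, restricted to a fixed point space in the presence of symmetry, is used in the later work \cite{HBR}. It can fail as soon as two pairs of eigenvalues slide together (Example \ref{ex:net}).

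Our goal is to determine when this condition can be dropped. We prove an abstract theorem (Theorem \ref{thm:main}) which contains the main theorem of \cite{HBKR}. For the families described above, with $f$ and $D_xf$ continuous, we obtain the following answer.
\begin{itemize}
\item A branch bifurcates, whatever the resonances, if $A\in C^{m-1,1}$, where $m$ bounds the algebraic multiplicities of the purely imaginary eigenvalues. It is enough that the sliding frequencies have bounded variation, and the periods are then bounded explicitly. If $d\le5$, continuity of $A$ suffices (Theorem \ref{thm:cor}).
\item For every $m$, the conclusion fails for a family in $\R^{6m}$ with a $C^\infty$ nonlinear part and with $A\in C^{m-1,\theta}$ for all $\theta<1$. For $m=1,2$, the equilibrium can change stability although there is no non-zero periodic solution of any size or period (Theorem \ref{thm:sharp}).
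\end{itemize}
Thus a bifurcation with bounded periods always occurs in $C^\infty$ families, while no finite order of differentiability is sufficient in all dimensions. The stability of the periodic solutions is not considered.

\medskip
{\bf Method.}
As in \cite{HBKR}, we use the $S^1$-degree with one free parameter. The difficulty is that the boundary of the $(\alpha,\beta)$-domain now has to cross resonances, where the linearized operator is singular. We show that a crossing can be repaired by attaching a small rectangle to the domain. If the resonant multiples $l$ have a common divisor greater than one, the rectangle contributes nothing to the coefficient of the free orbit type. Hence the boundary needs to avoid only the \emph{minimal} periods of the linearized systems. These are the virtual periods of the equilibrium in the sense of \cite{CMY83,F85}. The observation that small solutions inherit a period common to all resonant modes comes from that theory.

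Next, we show that the virtual periods form a set of finite logarithmic measure if the frequencies have bounded variation. A theorem of Parusi\'nski and Rainer \cite{PR} supplies this property in the class $C^{m-1,1}$.

In the counterexamples, a thin unstable cone is passed from one resonance to the next while its period tends to infinity. Loss of a periodic orbit index through unbounded periods is familiar from Fuller's work \cite{Fuller}; here it takes place along the equilibrium itself. We also exploit the fact that radicals of functions below the class $C^{m-1,1}$ can have infinite variation, for which see Ghisi and Gobbino \cite{GG}.

Section \ref{sec:prelim} fixes the terminology, Section \ref{sec:results} states the results, and Section \ref{sec:examples} gives two examples. Sections \ref{sec:proof-main}--\ref{sec:proof-sharp} contain the proofs. The facts about the $S^1$-degree that we use are listed in the Appendix.

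\section{Preliminaries}\label{sec:prelim}

\subsection{Hopf bifurcation}

Put $\Pi=I\times(0,\infty)$ and write $\lambda=(\alpha,\beta)$ for its points. We regard the $\beta$-axis as vertical. Let $W=H^1(\R/2\pi\Z;\R^d)$, with norm $\|\cdot\|$ and open balls $B_r$ centered at zero. The solutions of \eqref{eq:sys} with period $2\pi/\beta$ are the functions $x(t)=u(\beta t)$, where
\begin{equation}\label{eq:norm}
\beta\dot u=f(\alpha,u),\qquad u\in W.
\end{equation}

\begin{definition}\label{def:branch}
A \emph{branch bifurcating from the trivial solution} is a connected set $\Gamma\subset\Pi\times W$ of non-constant solutions of \eqref{eq:norm} whose closure in $\Pi\times W$ is compact and meets $\Pi\times\{0\}$.
\end{definition}

A branch contains solutions of every sufficiently small positive norm, and its periods $2\pi/\beta$ are bounded. These periods need not be minimal. (Definition 2.1 of \cite{HBKR} mentions minimal periods, but the proof there produces a continuum of solutions of \eqref{eq:norm}, and we understand its conclusion in this sense.)

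\subsection{Resonances and virtual periods}

Let $A(\alpha)$, $\alpha\in I$, be a continuous family of invertible real $d\times d$ matrices. With $\N=\{1,2,\dots\}$ and $\gcd\emptyset=0$, define
\[
\Lambda(\alpha,\beta)=\det(i\beta\,\Id-A(\alpha)),\qquad
M(\alpha,\beta)=\{l\in\N:\Lambda(\alpha,l\beta)=0\},
\]
and the subsets $R\subset G\subset Z$ of $\Pi$ by
\[
R=\{\lambda:1\in M(\lambda)\},\quad G=\{\lambda:\gcd M(\lambda)=1\},\quad Z=\{\lambda:M(\lambda)\ne\emptyset\}.
\]
Thus $(\alpha,\beta)\in Z$ if $2\pi/\beta$ is a period of a non-zero solution of $\dot x=A(\alpha)x$, and $(\alpha,\beta)\in G$ if it is the minimal period of such a solution.

\begin{lemma}\label{lem:closed}
The set $R$ is compact. Every $\lambda\in\Pi$ has a neighborhood in which $M(\cdot)\subset M(\lambda)$. The sets $G$ and $Z$ are closed in $\Pi$, and $Z$ meets every compact vertical segment of $\Pi$ in a finite set.
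\end{lemma}

\begin{proof}
The moduli of the eigenvalues are bounded above and bounded away from zero. Hence $R$ is compact, and only finitely many $l$ occur in $M(\lambda)$ when $\lambda$ ranges over a compact subset of $\Pi$. The remaining claims follow because each condition $\Lambda(\alpha,l\beta)\neq0$ is open and $\Lambda(\alpha,\cdot)$ has finitely many zeros.
\end{proof}

\subsection{Regularity of roots}

A continuous curve of monic complex polynomials always admits a continuous parameterization of all its roots. We will use the following part of \cite[Theorem 1]{PR}.

\begin{theorem}[Parusi\'nski--Rainer]\label{thm:PR}
If the coefficients of a monic complex polynomial of degree $n$ are of class $C^{n-1,1}$ on a compact interval, then every continuous root is absolutely continuous on that interval.
\end{theorem}

\section{Main results}\label{sec:results}

\subsection{Abstract result}

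Our standing assumptions are those of \cite{HBKR}, with the same labels.

\medskip\noindent
{\bf (P0)} The map $f:I\times\R^d\to\R^d$ is continuous.

\smallskip\noindent
{\bf (P1)} $f(\alpha,x)=A(\alpha)x+N(\alpha,x)$, where $A$ is continuous and $N(\alpha,x)=o(|x|)$ as $x\to0$, uniformly in $\alpha$.

\smallskip\noindent
{\bf (P2)} $f(\cdot,0)\equiv0$.

\smallskip\noindent
{\bf (P3)} Every matrix $A(\alpha)$ is invertible.

\medskip
Recall that $f(\alpha,\cdot)$ is \emph{strictly differentiable at zero} if the Lipschitz constant of $N(\alpha,\cdot)$ on the ball $|x|\le r$ tends to zero with $r$. This holds if $f(\alpha,\cdot)$ is $C^1$ near zero. Let $I_0$ be the (possibly empty) interior in $I$ of the set of such $\alpha$, and put
\[
E=G\cup\{(\alpha,\beta)\in Z:\alpha\notin I_0\}.
\]
This set is closed in $\Pi$, and $R\subset G\subset E\subset Z$.

\begin{theorem}\label{thm:main}
Assume {\bf (P0)--(P3)}. Let $U\subset\R^2$ be a bounded open set such that
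\[
\overline U\subset\Pi,\qquad \partial U\cap E=\emptyset,\qquad \deg(\Lambda,U)\neq0,
\]
where $\deg$ is the Brouwer degree. Then \eqref{eq:sys} has a branch $\Gamma\subset U\times W$ bifurcating from the trivial solution.
\end{theorem}

\begin{remark}\label{rem:compare}
Conditions (P4) and (P5) of \cite{HBKR} provide a union of discs $U$ with $\partial U\cap Z=\emptyset$ and $\deg(\Lambda,U)\ne0$; see the proof of Proposition 5.1 there. Hence Theorem \ref{thm:main} contains \cite[Theorem 3.2]{HBKR}, and the improvement is the replacement of $Z$ by $E$. The closed discs in (P5) must be understood to lie in $\beta>0$, as the proof in \cite{HBKR} requires. If they could touch $\beta=0$, a large rectangle would always be admissible for hyperbolic $A(\alpha_\pm)$, and Theorem \ref{thm:sharp} below would contradict the resulting statement.
\end{remark}

The following condition expresses a non-zero crossing number for a part of the spectrum.

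\medskip\noindent
{\bf (P4$^\circ$)} There is a compact, relatively open set $R_0\subset R$, disjoint from the lines $\alpha=\alpha_\pm$, such that $\deg(\Lambda,U)\ne0$ for small neighborhoods $U$ of $R_0$.

\medskip
The proof of Theorem \ref{thm:main} also gives a sliding version of the global alternative of \cite{AY,CMY}. Let $Y\subset\Pi\times W$ be the union of $E\times\{0\}$ and the closure of the set of solutions of \eqref{eq:norm} with $u\neq0$.

\begin{theorem}\label{thm:global}
Assume {\bf (P0)--(P3)} and {\bf (P4$^\circ$)}. Then some connected component of $Y$ which meets $R_0\times\{0\}$ is non-compact, or meets $\{\alpha=\alpha_\pm\}$, or meets $(R\setminus R_0)\times\{0\}$.
\end{theorem}

Without further assumptions, this component may lie entirely in $E\times\{0\}$. This happens for the families in Theorem \ref{thm:sharp}(b,c).

\subsection{Corollaries}

We use three more conditions.

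\medskip\noindent
{\bf (P4$'$)} The matrices $A(\alpha_\pm)$ are hyperbolic, and their unstable subspaces have dimensions $q_-\neq q_+$.

\smallskip\noindent
{\bf (S)} For every $\alpha\in I$, the map $f(\alpha,\cdot)$ is strictly differentiable at zero.

\smallskip\noindent
{\bf (V)} The set $R$ is contained in the union of the graphs of continuous functions $\omega_1,\dots,\omega_n:I\to(0,\infty)$ of bounded variation.

\begin{theorem}\label{thm:cor}
Assume {\bf (P0)--(P3)}, {\bf (S)}, and one of the following:
\begin{itemize}
\item[(a)] {\bf (P4$'$)} and {\bf (V)};
\item[(b)] {\bf (P4$'$)} and $A\in C^{m-1,1}(I)$, where every purely imaginary eigenvalue of every $A(\alpha)$ has algebraic multiplicity at most $m$;
\item[(c)] {\bf (P4$^\circ$)}, and $\gcd(M(\lambda)\setminus\{1\})\ne1$ for all $\lambda\in R_0$;
\item[(d)] {\bf (P4$'$)} or {\bf (P4$^\circ$)}, and each $A(\alpha)$ has at most two distinct pairs of purely imaginary eigenvalues (which is automatic for $d\le5$).
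\end{itemize}
Then \eqref{eq:sys} has a branch bifurcating from the trivial solution. In case (a), the branch can be chosen with all periods less than any given number
\begin{equation}\label{eq:bound}
P>\frac{2\pi}{\beta_{\min}}\exp\Big(2^{n-1}\sum_{j=1}^n\Var\log\omega_j\Big),
\qquad \beta_{\min}=\min_{(\alpha,\beta)\in R}\beta .
\end{equation}
\end{theorem}

\begin{remark}
Cases (a), (b) and (d) impose no restriction on resonances. In (b) one can always take $m=\lfloor d/2\rfloor$, and Lipschitz continuity of $A$ suffices if the imaginary eigenvalues are simple. For comparison with (c) and (d), conditions (P5$''$) and (P5$'''$) of \cite{HBKR} require, respectively, $M(\lambda)=\{1\}$ on $R$ and at most one imaginary pair. On the other hand, {\bf (S)} is not assumed there.
\end{remark}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
(a) For every $m\ge1$ there is a family \eqref{eq:sys} in $\R^{6m}$ satisfying {\bf (P0)--(P3)} and {\bf (P4$'$)} such that:
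\begin{itemize}
\item[(i)] $N\in C^\infty$, and $A\in C^{m-1,\theta}(I)$ for every $\theta\in(0,1)$;
\item[(ii)] all purely imaginary eigenvalues have algebraic multiplicity at most $m$;
\item[(iii)] for every $P>0$ there is $r>0$ such that, for all $\alpha\in I$, the ball $|x|\le r$ contains no non-zero periodic solution of period at most $P$.
\end{itemize}

(b) For $m=1$ and $m=2$, the family in (a) can be chosen so that $q_-=2$, $q_+=0$, and $x=0$ is the only periodic solution for every $\alpha\in I$.

\smallskip
(c) There is a $C^\infty$ family in $\R^6$ satisfying {\bf (P0)--(P3)} and {\bf (P4$^\circ$)}, with $M=\{1,2,3\}$ on $R_0$, for which $x=0$ is the only periodic solution for every $\alpha\in I$.
\end{theorem}

Part (a) shows that the class $C^{m-1,1}$ in Theorem \ref{thm:cor}(b) is optimal in the H\"older scale. Part (b) with $m=1$ shows that the numbers two and five in Theorem \ref{thm:cor}(d) are optimal. By part (c), the arithmetic condition in Theorem \ref{thm:cor}(c) cannot be omitted, and {\bf (P4$'$)} cannot be replaced by {\bf (P4$^\circ$)} in Theorem \ref{thm:cor}(a,b). Example \ref{ex:strict} shows that {\bf (S)} cannot be omitted from Theorem \ref{thm:cor}(c). We do not decide whether it can be omitted in cases (a) and (b).

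\subsection{Interval systems}

For $\alpha\in I$, let $\mathscr A(\alpha)$ be an interval matrix, that is, the set of $d\times d$ matrices with entries in prescribed intervals. A \emph{selector} is a family \eqref{eq:sys} satisfying {\bf (P0)--(P2)} with $A(\alpha)\in\mathscr A(\alpha)$ for all $\alpha$.

\begin{theorem}\label{thm:interval}
Suppose that all members of all $\mathscr A(\alpha)$ are invertible, and that all members of $\mathscr A(\alpha_\pm)$ are hyperbolic with unstable dimension $q_\pm$, where $q_-\ne q_+$. Then every selector satisfying {\bf (S)} has a branch bifurcating from the trivial solution, provided that $d\le5$ or $A\in C^{\lfloor d/2\rfloor-1,1}(I)$.
\end{theorem}

For these selectors, none of the conditions (R5$'$)--(R5$'''$) of \cite[Theorem 3.7]{HBKR} is needed. Only invertibility and the Kharitonov type tests at the two end points remain.

\section{Examples}\label{sec:examples}

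Throughout, $\C^n$ is identified with $\R^{2n}$, and $\nabla$ and $\langle\cdot,\cdot\rangle$ refer to the real Euclidean structure.

\begin{example}[Two sliding pairs]\label{ex:net}
Let $I=[-1,2]$, and let $\tau$ be a smooth function which is negative on $[-1,0)$, zero on $[0,1]$ and positive on $(1,2]$. On $\C^2$, take
\[
A(\alpha)=\diag\big(\tau(\alpha)+i,\ \tau(\alpha)+2^\alpha i\big).
\]
The set $Z$ consists of the arcs $\beta=1/l$ and $\beta=2^\alpha/l$, where $0\le\alpha\le1$ and $l\in\N$. The arc $2^\alpha/l$ meets the arc $1/l$ and, for $l\ge2$, the arc $1/(l-1)$. Hence $Z$ is connected and accumulates on $\beta=0$. No compact disc in $\Pi$ which meets $R$ has its boundary disjoint from $Z$, so the theorem of \cite{HBKR} does not apply. The centers are not isolated either. However, $G\setminus R$ lies in $\beta\le1/2$. Theorem \ref{thm:main} applies with $U=(-1,2)\times(3/4,3)$ to every $f$ with this linear part which satisfies {\bf (P0)--(P2)} and {\bf (S)}.
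\end{example}

\begin{example}[The role of {\bf (S)}]\label{ex:strict}
For $|\alpha|\le1/4$ and $z\in\C^2$, consider
\[
\dot z=i\diag(1,2)z+\nabla H,\qquad
H=\alpha|z_1|^2+|z_1|^{-1/2}\,\mathrm{Re}(z_1^2\bar z_2)-|z_2|^4 .
\]
The middle term of $H$, extended by zero to $z_1=0$, is $C^1$, and its gradient is $O(|z|^{3/2})$. The eigenvalues are $2\alpha\pm i$ and $\pm2i$. All the hypotheses of Theorem \ref{thm:cor}(c) other than {\bf (S)} hold with $R_0=\{(0,1)\}$, where $M=\{1,2\}$.

Since $H$ is invariant under the flow of $i\diag(1,2)$, we have $\dot H=|\nabla H|^2$. If exactly one of $z_1,z_2$ vanishes, then $\nabla_{z_2}H\neq0$. Otherwise write $H=\alpha a^2+a^{3/2}b\cos\psi-b^4$ with $a=|z_1|$ and $b=|z_2|$. At a critical point,
\[
\cos\psi=1,\qquad a^{3/2}=4b^3,\qquad b=-\tfrac43\alpha a^{1/2}.
\]
This gives $4(4|\alpha|/3)^3=1$, which is impossible for $|\alpha|\le1/4$. Thus zero is the only periodic solution.
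\end{example}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:global}}\label{sec:proof-main}

\subsection{The operator equation}

The group $S^1$ acts orthogonally on $W$ by time shifts. Let $W_0$ be the space of constants, and let $W_l\simeq\C^d$, $l\in\N$, be the $l$-th Fourier mode. Denote the mean value of $u$ by $Ku$. The operator $\partial_t+K:W\to L^2$ is an isomorphism, and \eqref{eq:norm} is equivalent to
\[
\fF(\lambda,u):=a(\lambda)u-\cN(\lambda,u)=0,
\]
where
\begin{equation}\label{eq:op}
\begin{aligned}
a(\lambda)u&=u-(\partial_t+K)^{-1}\big(\beta^{-1}A(\alpha)u+Ku\big),\\
\cN(\lambda,u)&=\beta^{-1}(\partial_t+K)^{-1}N(\alpha,u(\cdot)).
\end{aligned}
\end{equation}
The space $W$ embeds compactly in the space of continuous functions. Therefore, over compact subsets of $\Pi$, the map $\fF$ is an equivariant compact field and $\cN(\lambda,u)=o(\|u\|)$ uniformly in $\lambda$. The operator $a(\lambda)$ acts on $W_0$ and $W_l$ by
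\[
a_0(\lambda)=-\beta^{-1}A(\alpha),\qquad a_l(\lambda)=\Id-(il\beta)^{-1}A(\alpha),
\]
and it is invertible if and only if all these blocks are.

By an \emph{$r$-auxiliary function} we mean a continuous invariant function $\varsigma:\R^2\times W\to\R$ which is bounded on bounded sets, negative for $u=0$, and positive for $\|u\|=r$. We write $n_1(\Phi,\Omega)$ for the coefficient of the free orbit type $(\Z_1)$ in the $S^1$-degree of $\Phi$ on $\Omega$. Its properties (A1)--(A5) are stated in the Appendix.

\subsection{Polygonal domains}

A \emph{polygon} is a finite union of closed non-degenerate rectangles in $\inte\Pi$, with sides parallel to the axes, such that the horizontal sides of each rectangle are disjoint from $Z$.

\begin{lemma}\label{lem:polygon}
Let $U\subset\Pi$ be open in $\R^2$, and let $C\subset U$ be compact. Then there is a polygon $D\subset U$ with $C\subset\inte D$.
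\end{lemma}

\begin{proof}
Given $(\alpha,\beta)\in C$, use Lemma \ref{lem:closed} to choose $\beta_1<\beta<\beta_2$ close to $\beta$ with $(\alpha,\beta_1),(\alpha,\beta_2)\notin Z$. Since $Z$ is closed, for small $\varepsilon$ the rectangle $[\alpha-\varepsilon,\alpha+\varepsilon]\times[\beta_1,\beta_2]$ is a polygon in $U$. The interiors of finitely many such rectangles cover $C$.
\end{proof}

\subsection{Computation of the degree across resonances}

The next statement is the key step. In it, $a(\lambda)$ is allowed to be singular on $\partial D$.

\begin{proposition}\label{prop:key}
Assume {\bf (P0)--(P3)}, and let $D$ be a polygon with $\partial D\cap E=\emptyset$. There is $r_0>0$ with the following property. If $0<r\le r_0$ and $\varsigma$ is an $r$-auxiliary function such that $(\varsigma,\fF)$ has no zeros in $\partial D\times\overline B_r$, then
\[
\big|n_1\big((\varsigma,\fF),\inte D\times B_r\big)\big|=|\deg(\Lambda,\inte D)|.
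\]
\end{proposition}

\begin{proof}
{\it Step I: Attaching rectangles.}
By Lemma \ref{lem:closed}, the set $\partial D\cap Z$ consists of finitely many points $\lambda_j=(\alpha_j,\beta_j)$. Since $\lambda_j\notin E$, we have $\alpha_j\in I_0$ and
\[
g_j:=\gcd M(\lambda_j)\ge2.
\]
No $\lambda_j$ lies on a horizontal side of a rectangle forming $D$. Hence, near $\lambda_j$, the set $D$ coincides with one of the half-planes $\pm(\alpha-\alpha_j)\ge0$.

Choose $\delta>0$ so small that the closed squares with centers $\lambda_j$ and side $4\delta$ are disjoint, lie in $\Pi$, and meet $D$ exactly in their left or right closed halves. We also require $\delta$ to be less than every positive real part of an eigenvalue of any $A(\alpha_j)$. In the square with center $\lambda_j$ and side $2\delta$, let $\Delta_j$ be the closed half opposite to $D$. Put $\widehat D=D\cup\bigcup_j\Delta_j$. Then
\[
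\lambda_j\in\inte\widehat D,\qquad \partial\Delta_j\subset\partial D\cup\partial\widehat D .
\]
Define $\widehat A(\lambda)=A(\alpha)$ and $\widehat N(\lambda,x)=N(\alpha,x)$ for $\lambda\in D$, and
\[
\widehat A(\lambda)=A(\alpha_j)-|\alpha-\alpha_j|\,\Id,\qquad \widehat N(\lambda,x)=N(\alpha_j,x)\qquad(\lambda\in\Delta_j).
\]
The definitions agree on $D\cap\Delta_j$. Substituting them in \eqref{eq:op}, we obtain an equivariant compact field $\widehat\fF=\widehat a-\widehat\cN$ over $\widehat D$ which equals $\fF$ over $D$.

The matrix $\widehat A(\lambda)$ is hyperbolic when $\lambda\in\Delta_j$ and $\alpha\ne\alpha_j$, and the segment $D\cap\Delta_j$ meets $Z$ only at $\lambda_j$. Consequently, $\det\widehat a_0$ is non-zero and of constant sign on $\widehat D$, and
\begin{equation}\label{eq:sing}
\text{for }\lambda\in\Delta_j,\quad \widehat a_l(\lambda)\text{ is singular only if }\lambda=\lambda_j\text{ and }g_j\mid l .
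\end{equation}
In particular, $\widehat a$ is invertible on $\partial\widehat D$.

\smallskip
{\it Step II: Choice of $r_0$.}
Let $W_j'$ be the subspace of $2\pi/g_j$-periodic functions, and let $W_j''$ be its orthogonal complement. The latter is spanned by the $W_l$ with $g_j\nmid l$. By \eqref{eq:sing} and compactness, there is $c>0$ such that
\begin{equation}\label{eq:lower}
\|\widehat a(\lambda)u\|\ge2c\|u\|\quad\text{on }\partial\widehat D\times W\text{ and on each }\Delta_j\times W_j''.
\end{equation}
By {\bf (P1)} and the strict differentiability of the finitely many maps $f(\alpha_j,\cdot)$, we can choose $r_0$ such that, for $u,u'\in\overline B_{r_0}$,
\begin{align}
\|\widehat\cN(\lambda,u)\|&\le c\|u\| &&(\lambda\in\widehat D),\label{eq:small}\\
\|\widehat\cN(\lambda,u)-\widehat\cN(\lambda,u')\|&\le c\|u-u'\| &&(\lambda\in\textstyle\bigcup_j\Delta_j).\label{eq:lip}
\end{align}
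Take $r$ and $\varsigma$ as in the statement, and put $\Phi=(\varsigma,\widehat\fF)$.

\smallskip
{\it Step III: The degree over $\widehat D$.}
By \eqref{eq:lower} and \eqref{eq:small}, the homotopy $(\varsigma,\widehat a-t\widehat\cN)$, $0\le t\le1$, has no zeros on the boundary of $\widehat D\times\overline B_r$. By \eqref{eq:sing}, $\det\widehat a_1$ has no zeros in the rectangles $\Delta_j$, and on $D$ it equals $(i\beta)^{-d}\Lambda$. Hence (A2) and (A5) give
\[
|n_1(\Phi,\inte\widehat D\times B_r)|=|\deg(\Lambda,\inte D)|.
\]
The map $\Phi$ has no zeros in $(\partial D\cup\partial\widehat D)\times\overline B_r$. By (A1),
\[
n_1(\Phi,\inte\widehat D\times B_r)=n_1\big((\varsigma,\fF),\inte D\times B_r\big)+\sum_j n_1(\Phi,\inte\Delta_j\times B_r).
\]
It remains to show that each term of the last sum vanishes.

\smallskip
{\it Step IV: The degree over $\Delta_j$.}
Write $u=v+w$ with $v\in W_j'$ and $w\in W_j''$. On $\Delta_j\times\overline B_r$, consider the equivariant homotopy of compact fields
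\[
h_t(\lambda,u)=\big(\varsigma(\lambda,v+tw),\ \widehat a(\lambda)(v+w)-\widehat\cN(\lambda,v+tw)\big),\qquad 0\le t\le1 .
\]
Both $\widehat a(\lambda)v$ and $\widehat\cN(\lambda,v)$ belong to $W_j'$. At a zero of $h_t$, projection onto $W_j''$ together with \eqref{eq:lower} and \eqref{eq:lip} therefore gives
\[
2c\|w\|\le\|\widehat a(\lambda)w\|\le\|\widehat\cN(\lambda,v+tw)-\widehat\cN(\lambda,v)\|\le c\|w\|.
\]
Thus $w=0$, and every zero of $h_t$ is a zero of $h_1=\Phi$. The homotopy is admissible, and
\[
h_0(\lambda,u)=\big(\varsigma(\lambda,v),\ \widehat\fF(\lambda,v)+\widehat a(\lambda)w\big).
\]

The family $\widehat a(\lambda)|_{W_j''}$, $\lambda\in\Delta_j$, can be deformed to the identity through invertible equivariant linear compact fields. To see this, first contract $\Delta_j$ to a point. Then join the blocks with large $l$ to the identity by segments, and the finitely many other blocks by paths in the connected group $GL(d,\C)$. This deformation does not change the zeros of $h_0$. By (A2) and (A3), $n_1(\Phi,\inte\Delta_j\times B_r)$ equals the corresponding coefficient for the restriction of $\Phi$ to $\inte\Delta_j\times(B_r\cap W_j')$. Every point of this set is fixed by $\Z_{g_j}$, and $g_j\ge2$. By (A4), the coefficient is zero.
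\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We follow the separation argument of \cite{BKS,HBKR}. The set $E\cap U=E\cap\overline U$ is compact. Lemma \ref{lem:polygon} gives a polygon $D\subset U$ with $E\cap U\subset\inte D$. Then $\partial D\cap E=\emptyset$, and $\deg(\Lambda,\inte D)=\deg(\Lambda,U)\ne0$ because $R\subset E$. Choose $r\le r_0$ so small that $\overline B_r$ contains no non-zero constant solution for any $\alpha$. This is possible by {\bf (P1)} and {\bf (P3)}.

The set $X=\fF^{-1}(0)\cap(D\times\overline B_r)$ is compact. Suppose that none of its components meets both $\{u=0\}$ and $\{\|u\|=r\}$. By the separation lemma for compact spaces \cite[\S47]{Kur}, $X$ is a disjoint union of compact sets $X'\supset X\cap\{u=0\}$ and $X''\supset X\cap\{\|u\|=r\}$. Both are invariant, since $S^1$-orbits are connected. The function
\[
\varsigma=\dist\big(\cdot\,,X'\cup(\R^2\times\{0\})\big)-\dist\big(\cdot\,,X''\cup(\R^2\times\partial B_r)\big)
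\]
is $r$-auxiliary and does not vanish on $X$. So $(\varsigma,\fF)$ has no zeros in $D\times\overline B_r$, contrary to Proposition \ref{prop:key} and (A1).

Hence some component $C$ of $X$ meets both sets. Let $\Gamma$ be a component of $C\cap\{u\neq0\}$ containing a point with $\|u\|=r$. By the boundary bumping theorem \cite[\S47]{Kur}, the closure of a component of a proper open subset of a continuum meets the complement of that subset. Thus $\overline\Gamma$ meets $\{u=0\}$, and $\Gamma$ is the required branch. \qed

\subsection{Proof of Theorem \ref{thm:global}}

The set $Y$ is a closed invariant subset of $\fF^{-1}(0)$, so it is locally compact. A compact component of a locally compact metric space has arbitrarily small compact open neighborhoods. If the theorem fails, a finite union of such neighborhoods is a compact, relatively open set $C\subset Y$ which contains $R_0\times\{0\}$ and misses both $\{\alpha=\alpha_\pm\}$ and $(R\setminus R_0)\times\{0\}$. The set $C$ is invariant. For small $\varepsilon$, its $\varepsilon$-neighborhood $\Omega$ in $\R^2\times W$ satisfies $\overline\Omega\cap Y=C$ and projects into a compact subset of $\inte\Pi$.

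Put $\Phi_q=(\|u\|-q,\fF)$ for $q>0$. All zeros of $\Phi_q$ in $\overline\Omega$ lie in $C$, and there are none for large $q$. Hence $n_1(\Phi_q,\Omega)=0$ for all $q>0$.

Let $C_0=\{\lambda:(\lambda,0)\in C\}$. Choose a polygon $D$ with $C_0\subset\inte D$ and $D\times\{0\}\subset\Omega$. Then $E\cap D\subset C_0$ and $R\cap D=R_0$. By compactness, for small $r$ we have $D\times\overline B_r\subset\Omega$ and $C\cap\{\|u\|\le r\}\subset\inte D\times W$. Excision and Proposition \ref{prop:key} give $|n_1(\Phi_{r/2},\Omega)|=|\deg(\Lambda,\inte D)|\neq0$, a contradiction. \qed

\section{Proof of Theorems \ref{thm:cor} and \ref{thm:interval}}\label{sec:proof-cor}

Under {\bf (S)} we have $E=G$. Note also that {\bf (P4$'$)} implies {\bf (P4$^\circ$)} with $R_0=R$. Indeed, follow $\arg\Lambda$ along the boundary of $I\times[0,b]$ and let $b\to\infty$. The increment is zero along $\beta=0$, where $\Lambda$ is real and non-zero, and it tends to zero along $\beta=b$. Along $\alpha=\alpha_\pm$, traversed upwards, it tends to $\frac\pi2(d-2q_\pm)$. So the degree is $(q_--q_+)/2\neq0$.

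\subsection{Proof of Theorem \ref{thm:cor}(a,b)}

(a) For a non-empty set $J\subset\{1,\dots,n\}$ and a vector $k\in\N^J$ with $\gcd k=1$, let
\[
I_{J,k}=\{\alpha\in I:\ \omega_j(\alpha)/k_j\text{ has the same value for all }j\in J\}.
\]
For fixed $J$ these compact sets are pairwise disjoint, because a ray contains at most one primitive integer vector. Put $\varphi_J=\log\omega_{\min J}$.

Let $(\alpha,\beta)\in G$. For each $l\in M(\alpha,\beta)$, choose an index $j$ with $\omega_j(\alpha)=l\beta$ and set $k_j=l$. This defines a pair $(J,k)$ as above with $\alpha\in I_{J,k}$. Hence
\[
\mathcal L:=\{\log\beta:(\alpha,\beta)\in G\}\subset\bigcup_{J,k}\big(\varphi_J(I_{J,k})-\log k_{\min J}\big).
\]
By disjointness and Banach's indicatrix formula for continuous functions,
\[
\sum_k\operatorname{meas}\varphi_J(I_{J,k})\le\int_\R\#\varphi_J^{-1}(t)\,dt=\Var\varphi_J .
\]
Each index is the minimum of at most $2^{n-1}$ sets $J$, so
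\[
\operatorname{meas}\mathcal L\le2^{n-1}\sum_{j}\Var\log\omega_j<\infty.
\]
If $P$ satisfies \eqref{eq:bound}, there is therefore $\beta_*\in(2\pi/P,\beta_{\min})$ such that the line $\beta=\beta_*$ misses $G$. Take $\beta^*>\max_I\|A\|$ and $U=(\alpha_-,\alpha_+)\times(\beta_*,\beta^*)$. The other three sides of $U$ miss $Z$, and $R\subset U$. Theorem \ref{thm:main} gives a branch with periods less than $2\pi/\beta_*<P$.

\medskip
(b) Let $(\alpha_0,\beta_0)\in R$, and let $m_0\le m$ be the multiplicity of $i\beta_0$. For $\alpha$ near $\alpha_0$, the eigenvalues near $i\beta_0$ are the roots of a monic factor of degree $m_0$ of the characteristic polynomial. The coefficients of this factor depend analytically on the entries of $A$ (see \cite[Lemma 2]{PR}), so they are of class $C^{m_0-1,1}$. By Theorem \ref{thm:PR}, its continuously parameterized roots have bounded variation on a small compact neighborhood of $\alpha_0$ in $I$. Their imaginary parts are positive there; extend them to $I$ by constants. The resulting graphs cover a neighborhood of $(\alpha_0,\beta_0)$ in $R$. Since $R$ is compact, {\bf (V)} holds and (a) applies. \qed

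\subsection{Proof of Theorem \ref{thm:cor}(c,d) and Theorem \ref{thm:interval}}

(c) By Lemma \ref{lem:closed}, $R_0$ has a bounded open neighborhood $U$ with $\overline U\subset\Pi$ and $\overline U\cap R=R_0$ such that every $\lambda'\in\overline U$ satisfies $M(\lambda')\subset M(\lambda)$ for some $\lambda\in R_0$. If $\lambda'\in\partial U$, then $1\notin M(\lambda')$, so $M(\lambda')\subset M(\lambda)\setminus\{1\}$ and $\gcd M(\lambda')\neq1$. Theorem \ref{thm:main} applies.

(d) For $\lambda\in R$, the set $M(\lambda)\setminus\{1\}$ is empty or consists of one integer $l\ge2$. So (c) applies.

Theorem \ref{thm:interval} follows by applying (b) or (d) to each selector. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof-sharp}

\subsection{Cones around resonant orbits}

Let $\Sigma$ be the unit sphere of $\C^3$. A \emph{resonant path} is a pair of smooth maps $k(s)\in(0,\infty)^3$ and $v(s)\in[0,1]^3\cap\Sigma$, defined on an interval, with the following property: for every $s$, those $k_j(s)$ for which $v_j(s)\neq0$ are integers with greatest common divisor one. Then
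\[
t\mapsto\big(v_j(s)e^{ik_j(s)t}\big)_{j=1}^3,\qquad t\in\R/2\pi\Z,
\]
is a smooth family of embeddings of the circle in $\Sigma$. Denote their images by $O_s$.

Let $\dist$ be the spherical distance. By the tubular neighborhood theorem, there is a smooth function $\varepsilon(s)\in(0,1)$, which may be taken as small as we wish, with the following property. In the region $\dist(\zeta,O_s)<2\varepsilon(s)$, the function $\dist^2(\zeta,O_s)$ is smooth in $(s,\zeta)$ and has non-zero $\zeta$-gradient off $O_s$. Fix a smooth non-increasing function $\psi$ with $\psi(0)=1$ and $\psi=-1$ on $[1,\infty)$, for which zero is a regular value. Put $\varrho(r)=e^{-1/r^2}$ and
\[
\phi_s(\zeta)=\psi\big(\dist^2(\zeta,O_s)/\varepsilon(s)^2\big),\qquad
H^0_s(\xi)=\varrho(|\xi|)\,\phi_s(\xi/|\xi|),\quad H_s^0(0)=0 .
\]
The function $H^0_s(\xi)$ is smooth in $(s,\xi)$ and flat at $\xi=0$.

\begin{lemma}\label{lem:cone}
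Each of the following functions is invariant under the flow $\xi_j\mapsto e^{ik_j(s)t}\xi_j$ and has no critical point other than zero:
\begin{itemize}
\item[(i)] $H_s^0$;
\item[(ii)] $H_s^0+\tau(|\xi_1|^2-|\xi_2|^2-|\xi_3|^2)$, if $v(s)=(1,0,0)$ and $\tau>0$;
\item[(iii)] $H_s^0-\tau|\xi_1|^2$, if $v_1(s)=0$ and $\tau>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The flow is isometric and preserves $O_s$, which gives the invariance. At a non-zero critical point of $H_s^0$, both $\phi_s$ and its gradient would vanish. This is impossible, since zero is a regular value of $\phi_s$.

Let $X$ be the first coordinate axis in case (ii), and $X=\{\xi_1=0\}$ in case (iii). In both cases $O_s\subset X$. On $X^\perp\setminus\{0\}$ we have $\phi_s=-1$, and the radial derivative is negative. On $X\setminus\{0\}$, the radial derivative is positive in case (ii), and the gradient equals $\nabla H_s^0\ne0$ in case (iii). Any other non-zero point has the form $\xi=r(\zeta'\cos t+\zeta''\sin t)$, with $0<t<\pi/2$ and unit vectors $\zeta'\in X$, $\zeta''\in X^\perp$. Here
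\[
\cos\dist(\xi/r,O_s)=\cos t\cdot\max_{o\in O_s}\langle\zeta',o\rangle ,
\]
and the maximum is non-negative because $O_s$ has mean zero. So $H_s^0$ is non-increasing in $t$, while the quadratic term has a negative $t$-derivative.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(c)}

Take $s=\alpha\in[0,3]$ and $k\equiv(1,2,3)$. Let $v=(1,0,0)$ on $[0,1]$, $v_1>0$ on $[0,2)$, and $v=(0,1,1)/\sqrt2$ on $[2,3]$. This is a resonant path. Let $\tau_1,\tau_2\ge0$ be smooth and positive exactly on $[0,1)$ and $(2,3]$, respectively. Consider
\[
\dot\xi=i\diag(1,2,3)\xi+\nabla H,\qquad
H=H^0_\alpha+\tau_1(|\xi_1|^2-|\xi_2|^2-|\xi_3|^2)-\tau_2|\xi_1|^2 .
\]
By Lemma \ref{lem:cone}, $\dot H=|\nabla H|^2>0$ for $\xi\ne0$, so zero is the only periodic solution. The eigenvalues are $2(\tau_1-\tau_2)\pm i$, $-2\tau_1\pm2i$ and $-2\tau_1\pm3i$. On $R_0=[1,2]\times\{1\}$ we have $M=\{1,2,3\}$. In a thin rectangle around $R_0$, the function $\Lambda$ is $i(\beta-1)-2(\tau_1-\tau_2)$ times a non-vanishing factor. Its degree is $\pm1$, so {\bf (P4$^\circ$)} holds. \qed

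\subsection{A resonant path to infinite period}

Put $(\omega_1^*,\omega_2^*,\omega_3^*)=(1,\sqrt2,\sqrt3)$. The pairwise ratios of these numbers are irrational.

\begin{lemma}\label{lem:path}
There are a resonant path on a half-line $[s_0,\infty)$, $s_0>1$, and a smooth function $T(s)>0$ such that:
\begin{itemize}
\item[(i)] $v=(1,0,0)$ on $[s_0,s_0+1]$, and $k_1<k_2<k_3$ everywhere;
\item[(ii)] $\limsup_{s\to\infty}\max_jv_j(s)<1$;
\item[(iii)] the functions $\delta_j=k_j/T-\omega_j^*$ are positive, and $d^l\delta_j/ds^l=O(1/s)$ for every $l\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
By Ingham's theorem \cite{Ing}, the interval $[x,x+x^{2/3}]$ contains a prime for all large $x$. So there are primes $p_{j,n}=\omega_j^*n^3+O(n^2)$. Fix disjoint non-degenerate closed intervals $\Theta_1,\Theta_2,\Theta_3\subset(0,1)$. Choose smooth functions $\chi_j:[0,1]\to[0,1]$ equal to $0$ to the left of $\Theta_j$ and to $1$ to its right. For integers $n\ge n_0$ and $0\le t\le1$, set
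\[
k_j(n+t)=p_{j,n}+(p_{j,n+1}-p_{j,n})\chi_j(t).
\]
These functions are smooth, and $k_j(s)-\omega_j^*s^3$ and each of its derivatives are $O(s^2)$. In particular, $1<k_1<k_2<k_3$ if $n_0$ is large. Let $v$ be a smooth $1$-periodic unit vector with non-negative components such that $v_j$ vanishes exactly on $\Theta_j+\Z$. For each $s$, at least two $v_j$ are non-zero, and the $k_j$ with $v_j\neq0$ are distinct primes. We obtain a resonant path on $[n_0,\infty)$ satisfying (ii).

Put $s_0=n_0-4$. Extend the path smoothly over the four unit intervals of $[s_0,n_0]$, keeping $k_2$ and $k_3$ constant. On the first, $k_1=1$ and $v=(1,0,0)$. On the second, $k_1=1$ and $v$ moves to $(0,1,1)/\sqrt2$, with $v_1>0$ until it arrives. On the third, $v$ is fixed and $k_1$ increases to $p_{1,n_0}$. On the fourth, $k$ is fixed and $v$ joins the periodic function, with $v_2,v_3>0$. The extended path is resonant and satisfies (i).

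For large $s$, set $1/T(s)=s^{-3}(1+b_0/s)$. Then
\[
\delta_j=\frac{b_0\omega_j^*}{s}+\Big(1+\frac{b_0}s\Big)\frac{k_j-\omega_j^*s^3}{s^3}.
\]
If the constant $b_0$ is large enough, (iii) holds for all large $s$. Continue $T$ to the remaining compact interval as a smooth positive function less than $\min_jk_j/\omega_j^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(a)}

Take the path from Lemma \ref{lem:path}, and choose $\varepsilon(s)\to0$ as $s\to\infty$. Let $\tau(s)\ge0$ be smooth and positive exactly on $[s_0,s_0+1)$. Put
\[
H_s=H_s^0+\tau(s)(|\xi_1|^2-|\xi_2|^2-|\xi_3|^2),\qquad \omega_j=\omega_j^*+\delta_j=k_j/T .
\]
By Lemma \ref{lem:cone}, $H_s$ is invariant under the flow of $i\diag(\omega_1,\omega_2,\omega_3)$ and has no non-zero critical point. Set $\alpha_-=-1/\log s_0$ and $\alpha_+=1$, and identify $s\in[s_0,\infty)$ with $\alpha=-1/\log s\in[\alpha_-,0)$.

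\smallskip
{\it Step I: The linear blocks.}
Let $c_j(\alpha)=\delta_j^m$ for $\alpha<0$ and $c_j(\alpha)=0$ for $\alpha\ge0$. All $s$-derivatives of $\delta_j^m$ are $O(s^{-m})$, and $d/d\alpha=s\log^2s\;d/ds$. Hence
\[
d^lc_j/d\alpha^l=O(s^{l-m}\log^{2l}s),\qquad l\ge0 .
\]
In particular, $c_j\in C^{m-1}(I)$. Split an $\alpha$-interval of small length $h$ at the point where $s=1/h$. Use the estimate with $l=m$ to the left of this point, and the estimate with $l=m-1$ to its right. The increment of $c_j^{(m-1)}$ over the interval is then $O(h\log^{2m}(1/h))$. Thus $c_j\in C^{m-1,\theta}(I)$ for all $\theta<1$.

On $\C^m$, define
\begin{gather*}
C_j(z^1,\dots,z^m)=(z^2,\dots,z^m,c_jz^1),\qquad L_j=i(\omega_j^*\,\Id+C_j),\\
S(z^1,\dots,z^m)=(z^m,\dots,z^1),\qquad Q(z)=\langle Sz,z\rangle .
\end{gather*}
The matrix $SC_j$ is real and symmetric, so the flow of $L_j$ preserves the non-degenerate form $Q$. For $\alpha<0$, the vector $e_j=(1,\delta_j,\dots,\delta_j^{m-1})$ satisfies
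\[
L_je_j=i\omega_je_j,\qquad Q(e_j)=m\delta_j^{m-1}>0.
\]
The complex subspace $F_j=(\C Se_j)^\perp$ is $L_j$-invariant and complementary to $\C e_j$. The form $Q$ is non-degenerate on $F_j$, so the orthogonal compression $S_j$ of $S$ to $F_j$ is invertible.

The phase variable is $y=(y_1,y_2,y_3)\in(\C^m)^3$. We let $L=L_1\oplus L_2\oplus L_3$, let $S$ act on each block, and put $Q(y)=\sum_jQ(y_j)$. For $\alpha<0$ we use coordinates $(\xi,w)$ given by
\[
y_j=\xi_je_j+w_j,\quad w_j\in F_j,\qquad\text{so that}\quad Q(y_j)=Q(e_j)|\xi_j|^2+Q(w_j).
\]

\smallskip
{\it Step II: The system.}
For $\alpha<0$, let $V(\alpha,y)$ be the smooth vector field with $\xi$-component $\nabla H_s(\xi)$ and $w_j$-components $-S_jw_j$. Choose a smooth function $\eta>0$ on $[\alpha_-,0)$ such that $\eta V$, extended by zero to $\alpha\ge0$, is $C^\infty$. For example, take a locally finite partition of unity $\{\vartheta_n\}$ on $[\alpha_-,0)$ with compact supports, and set $\eta=\sum\eta_n\vartheta_n$. Here the constants $\eta_n>0$ are so small that $\eta_n\vartheta_nV$ has $C^n$-norm at most $2^{-n}$ on $\{|y|\le n\}$.

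As $s\to\infty$, we have $|e_j|\to1$ and $\varepsilon(s)\to0$. By Lemma \ref{lem:path}(ii), there are $\sigma\in(0,1)$ and $\alpha_*\in(\alpha_-,0)$ such that, for $\alpha_*\le\alpha<0$, we have $\tau=0$, and $\phi_s(\xi/|\xi|)=-1$ whenever $w=0$ and $\max_j|y_j|>\sigma|y|$. Thus, for these $\alpha$,
\begin{equation}\label{eq:radial}
\nabla H_s(\xi)=-\varrho'(|\xi|)\,\xi/|\xi|\qquad\text{if }w=0\text{ and }\max_j|y_j|>\sigma|y| .
\end{equation}
In particular, this formula for $\nabla H_s$ holds for every $\xi\ne0$ on a coordinate axis.

Let $b\ge0$ be a smooth function on the unit sphere of $(\C^m)^3$ which is positive where $\max_j|y_j|=1$ and zero where $\max_j|y_j|\le\sigma$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. The function
\[
\kappa(\alpha,y)=\varrho(|y|)\,b(y/|y|)\,\chi(\alpha/|y|)\,\chi(\alpha/\alpha_*),\qquad\kappa(\alpha,0)=0,
\]
is smooth, and it is flat at $y=0$. Finally, put $\gamma(\alpha)=e^{-1/\alpha}$ for $\alpha>0$ and $\gamma(\alpha)=0$ otherwise. The required family is
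\begin{equation}\label{eq:counter}
\dot y=f(\alpha,y):=L(\alpha)y+\eta(\alpha)V(\alpha,y)-\big(\gamma(\alpha)+\kappa(\alpha,y)\big)Sy .
\end{equation}
All terms except the first are $C^\infty$. This gives {\bf (P0)--(P2)} and property (i).

\smallskip
{\it Step III: The spectrum.}
Let $\nu$ be the negative index of the real quadratic form $Q(y)$. We use the inertia theorem: if the derivative of a quadratic form along a linear flow is negative definite, then the flow is hyperbolic, and its unstable dimension is the negative index of the form.

For $\alpha>0$, the linearization satisfies $\dot Q=-2\gamma|y|^2$. So it is hyperbolic, and $q_+=\nu$. For $\alpha=0$, the eigenvalues are $\pm i\omega_j^*$, each of multiplicity $m$. For $\alpha<0$, the linearization splits into a $w$-part and a $\xi$-part. On the first, $\frac{d}{dt}Q(w_j)=-2\eta|S_jw_j|^2$. Since $Q(e_j)>0$, this part is hyperbolic with unstable dimension $\nu$. The second has the distinct eigenvalues
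\[
2\eta\tau\pm i\omega_1,\qquad-2\eta\tau\pm i\omega_2,\qquad-2\eta\tau\pm i\omega_3.
\]
Hence $A(\alpha_-)$ is hyperbolic with $q_-=\nu+2$, and {\bf (P3)}, {\bf (P4$'$)} and (ii) hold.

\smallskip
{\it Step IV: Absence of bifurcation.}
If (iii) fails for some $P$, there are non-zero periodic solutions $y^n$ of \eqref{eq:counter} at parameters $\alpha_n\to\bar\alpha$, with $\sup|y^n|\to0$. Passing to multiples of the periods and to a subsequence, we may assume that $y^n$ has a period $t_n\to\bar t\in[P,2P]$. For $\alpha>0$ we have $\dot Q=-2(\gamma+\kappa)|y|^2<0$ away from zero. So $\alpha_n\le0$.

Suppose that $\bar\alpha<0$. For large $n$ we have $|y^n|<|\alpha_n|$, so $\kappa=0$ along $y^n$. Then
\[
\frac{d}{dt}\Big(H_s(\xi)-\sum_jQ(w_j)\Big)=\eta\Big(|\nabla H_s|^2+2\sum_j|S_jw_j|^2\Big)>0,
\]
which contradicts periodicity.

Hence $\bar\alpha=0$. At most one of the numbers $\omega_j^*\bar t$ lies in $2\pi\Z$. Fix $j$ so that the other two do not, and let $y'$ and $L'$ denote the parts of $y$ and $L$ in those two blocks. Then $1$ is not an eigenvalue of $e^{\bar tL'(0)}$. By \eqref{eq:radial}, the subspace $y'=0$ is invariant for $\alpha\ge\alpha_*$. Since $D_yf$ is jointly continuous, along $y^n$ we can therefore write
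\[
\dot y'=\big(L'(0)+K_n(t)\big)y',\qquad \sup_t\|K_n(t)\|\to0 .
\]
The time-$t_n$ maps of these linear equations converge to $e^{\bar tL'(0)}$. For large $n$ they have no non-zero fixed vector, so $y^n$ lies in the $j$-th block.

In that block, if $\alpha_n=0$, then $\kappa>0$ and $\dot Q=-2\kappa|y_j|^2<0$. If $\alpha_n<0$, then \eqref{eq:radial} gives
\[
\dot Q=-2\kappa|y_j|^2-2\eta\Big(Q(e_j)\varrho'(|\xi_j|)|\xi_j|+|S_jw_j|^2\Big)<0 .
\]
Both inequalities contradict periodicity, and (iii) is proved. \qed

\subsection{Proof of Theorem \ref{thm:sharp}(b)}

Let $m\le2$. Repeat the construction with $S_j$ in the definition of $V$, and $S$ in \eqref{eq:counter}, replaced by the identity. If $m=1$, then $F_j=\{0\}$. If $m=2$, then $F_j$ is a complex line on which $L_j$ acts as multiplication by $i(\omega_j^*-\delta_j)$. The eigenvalues of the $w$-part now have real part $-\eta$, and for $\alpha>0$ all eigenvalues have real part $-\gamma$. The rest of the spectrum is unchanged. Thus $q_-=2$ and $q_+=0$, and {\bf (P0)--(P3)}, {\bf (P4$'$)}, (i) and (ii) hold.

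Let $y$ be a non-zero solution with period $p$. If $\alpha\ge0$, then
\[
e^{pL(0)}y(0)=\exp\Big(\int_0^p(\gamma+\kappa)\,dt\Big)\,y(0).
\]
The spectrum of $e^{pL(0)}$ lies on the unit circle, so $\alpha=0$ and $\kappa\equiv0$ along $y$. Then $y(0)$ is fixed by $e^{pL(0)}$, and hence lies in a single block. But $\kappa(0,\cdot)>0$ at the non-zero points of each block, a contradiction.

If $\alpha<0$, then $\frac d{dt}|w_j|^2=-2(\eta+\kappa)|w_j|^2$, so $w\equiv0$. Formula \eqref{eq:radial} now applies wherever $\kappa>0$. Therefore
\[
\frac d{dt}H_s(\xi)=\eta|\nabla H_s|^2+\kappa\,\varrho'(|\xi|)|\xi|>0,
\]
again a contradiction. \qed

\section{Appendix: $S^1$-degree}

Let $\Omega\subset\R^2\times W$ be bounded, open and invariant. Consider an equivariant map $\Phi:\overline\Omega\to\R\times W$ which has no zeros on $\partial\Omega$ and for which $\Phi(\lambda,u)-(0,u)$ is a compact map. Its $S^1$-degree is a finite sum $\sum_ln_l(\Z_l)$. The integer $n_l$ is the signed number of orbits of zeros with isotropy group exactly $\Z_l$ of a finite-dimensional regular normal approximation of $\Phi$; see \cite[Chapter 4]{BKS} and also \cite{IV}. The same definition applies to closed invariant subspaces of $W$. We use the following standard properties of $n_1$.

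\medskip\noindent
{\bf (A1) (Additivity)} If all zeros lie in finitely many disjoint open invariant sets $\Omega_j\subset\Omega$, then $n_1(\Phi,\Omega)=\sum_jn_1(\Phi,\Omega_j)$. In particular, $n_1=0$ if there are no zeros.

\smallskip\noindent
{\bf (A2) (Homotopy)} The number $n_1$ is constant along equivariant homotopies of compact fields without zeros on $\partial\Omega$.

\smallskip\noindent
{\bf (A3) (Suspension)} Let $W=W'\oplus W''$ be an invariant orthogonal splitting, and let $\Phi(\lambda,v+w)=\Phi(\lambda,v)+(0,w)$ for $v\in W'$, $w\in W''$. Then $n_1$ is unchanged by restriction to $\Omega\cap(\R^2\times W')$.

\smallskip\noindent
{\bf (A4) (Orbit types)} If no point of $\Omega$ has trivial isotropy group, then $n_1=0$.

\smallskip\noindent
{\bf (A5) (Linear fields)} Let $U\subset\R^2$ be bounded and open, and let $a(\lambda)$, $\lambda\in\overline U$, be a continuous family of equivariant linear compact fields with blocks $a_l(\lambda)$ on $W_l$. Suppose that $a$ is invertible on $\partial U$, and that $\det a_0$ is non-zero and of constant sign on $\overline U$. Then, for every $r$-auxiliary function $\varsigma$,
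\[
\big|n_1\big((\varsigma,a(\lambda)u),U\times B_r\big)\big|=|\deg({\det}_\C\,a_1,U)| .
\]

For a disc $U$, property (A5) follows from \cite[Theorem 4.23]{BKS} and the product formula; the reduction is written out in \cite[Lemma 4.4]{HBR}. In that case $n_1=\operatorname{sign}\det a_0\cdot\deg(\det_\C a_1,U)$, up to a universal orientation convention. The general case reduces to discs as follows. Replace the blocks with large $l$ by the identity. Approximate the other blocks with $l\ge1$ by smooth maps transversal to the rank strata of the set of singular complex matrices. These strata have real codimension at least two, so the perturbed family is singular at only finitely many points of $U$. Now apply (A1) to small discs around these points.

\end{document}
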